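# Pareto depth of whole curves: the limit shape for Gaussian functional data

Claude

*Autonomous unpublished manuscript*

## Abstract

Pareto depth ranks curves by peeling Pareto fronts from a finite list of their features. This paper determines what the peeling does when the features are all the values of the curve. We consider $n$ independent Gaussian curves of finite smoothness $\nu$, from a class containing the Matérn and the regular Gauss–Markov processes. The number of layers is asymptotic to a constant times $(\log n)^{\nu+1/2}$. The rank of a fixed curve that does not meet the median is asymptotic to $(\log n)^\nu$ times a weighted power mean, of order $-1/\nu$, of its distance from the median. When that distance is magnified by $\sqrt{\log n}$, the depth converges to a variational limit, which determines the covariance. In the Gauss–Markov case the constants are explicit, and an infinite-dimensional version of Ulam's problem is solved: the largest non-crossing subfamily has $(\sqrt3+o(1))\log n/\operatorname{arccosh}(1/\rho)$ members, where $\rho\in(0,1)$ is the correlation between the two endpoint values.

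## 1. Introduction

Functional data are usually recorded at far more time points than a multivariate method can use. A statistical depth, which orders observations from the most to the least typical, must therefore either compress the curves or cope with infinitely many coordinates. The second course is hazardous, since several classical depths can vanish at almost every curve [1,2].

Helander, Van Bever, Rantala and Ilmonen [3] take the first course. They map each curve to $d$ statistics of interest (SOI), record the distance of each statistic from its median, and remove Pareto fronts one after another. Because a continuous distribution cannot be peeled, their population depth is an expectation over a sample of fixed size. They leave open how the depth depends on the SOI and whether it characterizes the distribution.

Existing asymptotic theory covers two regimes. In the first, $d$ is fixed. A uniform sample from the cube then has about $c_dn^{1/d}$ layers [4,5]. Finding $c_d$ is Ulam's problem, and for $d\ge2$ only $c_2=2$ is known [6,7]. For sufficiently regular densities the rank has a variational limit, due to Deuschel and Zeitouni [8] and Calder, Esedoḡlu and Hero [9], with rates in [10]. In the second regime, $d$ grows and the coordinates are independent. The whole sample is then a single layer once $d-2\log_2n\to\infty$ [11,12]. Neither regime describes curves, whose coordinates are infinitely many and strongly dependent. We know of no earlier result on the number of layers in that case.

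The aim here is to find the limit of Pareto depth when every value of a Gaussian curve is an SOI. Under the smoothness assumption of Section 2, the layers do not collapse. We obtain their number, the asymptotic ranks of curves that avoid the median, and a limit depth that characterizes the law within this Gaussian class. As one instance, among $n$ independent Brownian motions, the largest family whose paths do not cross during the time interval $[1,2]$ has size

$$\left(\frac{\sqrt3}{\log(1+\sqrt2)}+o(1)\right)\log n$$

with probability tending to one.

The finite-dimensional proofs compare the sample with a uniform one in small boxes, and this has no analogue in a function space. It is replaced by a criterion valid for every continuous Gaussian process. Each member of a chain of curves has one cost for its position and another for avoiding its neighbours. Roughly, the chain occurs in the sample when the sum of these costs is below $\log n$ for every member.

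Several ingredients are borrowed. The treatment of the second cost is modelled on the small-ball methods of Li and Linde [13] and Li [14]. Its Brownian value comes from non-colliding motions on a circle [15], and also appears in the large deviations of Dyson's Brownian motion [16]. The way the two costs combine resembles the functional Chung law of Csáki and de Acosta [17,18]. The construction of chains uses a convexity theorem of Chen [19], and the principle that about $e^D$ draws suffice to imitate a law at relative entropy $D$ [20].

Section 2 gives the framework and Section 3 the criterion for chains. Section 4 states the limit theorems, Section 5 studies properties of the limit, and Section 6 computes examples. Section 7 lists what remains open. All proofs are in the Appendix.

## 2. General framework

Let $X_1,\dots,X_n$ be independent copies of a continuous Gaussian process $X$ on $[0,1]$ with mean $m$, which is also its pointwise median. Let $\hat m$ be the pointwise sample median, and put $\ell=\log n$. Inequalities between functions are pointwise, $a<b$ means strict inequality everywhere, and $\|\cdot\|$ is the supremum norm.

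**Definition 2.1.** Write $x\prec y$ if $|x-\hat m|\le|y-\hat m|$ and the two sides are not identical. Let $L_n$ be the size of a longest $\prec$-chain in the sample. Let $\operatorname{Rank}_n(x)$ be the size of a longest $\prec$-chain among the observations with $X_i\prec x$. The *Pareto depth* of $x$ is

$$PD_n(x)=1-\operatorname{Rank}_n(x)/L_n.$$

An observation lies in the $k$th Pareto layer exactly when the longest chain ending at it has $k$ members. Thus $L_n$ is the number of layers, and $PD_n$ is the sample depth of [3] with the evaluations as SOI. For a given sample and a given continuous $x$, every sufficiently fine finite grid gives the same value.

A related quantity is $C_n$, the size of the largest non-crossing subfamily $X_{i_1}\le\dots\le X_{i_K}$.

For a centred continuous Gaussian process $Z$, let $\varphi_Z(\varepsilon)=-\log P(\|Z\|\le\varepsilon)$ be its small-ball function. Given $\nu>0$, call $Z$ *negligible* if $\varphi_Z(\varepsilon)=o(\varepsilon^{-1/\nu})$ as $\varepsilon\to0$. A polynomial with Gaussian coefficients is negligible.

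**Assumption A.** For some $\nu>0$, one of the following holds.

(A1) With $W$ a Brownian motion,
$$X(t)-m(t)=u(t)\Big\{Z(t)+\int_0^t(t-s)^{\nu-1/2}v(s)\,dW(s)\Big\}.$$
Here $u>0$ is Hölder continuous and $v>0$ is continuous. The process $Z$ is negligible, Hölder continuous and independent of $W$, with $\operatorname{Var}Z(0)>0$. Put $\sigma=uv$.

(A2) $X-m$ is stationary with covariance $\int e^{i\omega t}f(\omega)\,d\omega$, where, for a constant $\sigma>0$,
$$f(\omega)\sim\frac{\sigma^2\,\Gamma(\nu+1/2)^2}{2\pi}\,|\omega|^{-1-2\nu},\qquad|\omega|\to\infty.$$

The index $\nu$ measures smoothness and $\sigma$ is the local scale. Matérn processes of every order are covered, as are integrated Brownian motions with independent non-degenerate Gaussian initial conditions.

Let $\mathcal H$ be the Cameron–Martin (reproducing kernel) space of $X-m$. Put $I(h)=\frac12|h|_{\mathcal H}^2$, with $I=\infty$ outside $\mathcal H$. For an order interval $[a,b]=\{x:a\le x\le b\}$, let $I[a,b]$ be the infimum of $I$ on it.

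## 3. Chains of Gaussian curves

Until Theorem 3.2, $X$ is any centred Gaussian process with continuous paths on a compact metric space $V$. Let $C_n[a,b]$ be the size of the largest non-crossing subfamily contained in $[a,b]$.

**Definition 3.1.** For continuous $g>0$, the *non-crossing exponent* of $X$ is

$$\Psi(g)=\Psi_X(g)=-\lim_{K\to\infty}\frac1K\log P(X_1+g\le X_2+2g\le\dots\le X_K+Kg).$$

The limit exists because the probability is submultiplicative in $K$. The function $\Psi$ is non-increasing, it is convex by log-concavity, and $0\le\Psi(g)\le\varphi_X(\min g/2)$.

**Theorem 3.1.** *Let $a<b$ be continuous, $K\ge1$ and $g=(b-a)/K$.*

*(i) One has*
$$P(C_n[a,b]\ge K)\le\exp\big(-K\{\Psi(g)+I[a,b]-\log n\}\big).$$

*(ii) Let $\delta>0$, $0<\varepsilon<1$, and $\alpha,\beta>0$ with $\alpha^2+\beta^2=1$. If*
$$\Psi(\alpha g)+\max\{I(a),I(b)\}+\varphi_X(\beta\delta)+1\le(1-\varepsilon)\log n,$$
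*then $P(C_n[a-\delta,b+\delta]<K)\le5K^2n^{-\varepsilon^2/288}$.*

Under Assumption A, the exponent of $X-m$ is asymptotically a local functional.

**Theorem 3.2.** *There is $\kappa_\nu\in(0,\infty)$, depending only on $\nu$, such that under Assumption A, for every continuous $g>0$,*

$$\lim_{\varepsilon\to0}\varepsilon^{1/\nu}\Psi(\varepsilon g)=\kappa_\nu\int_0^1(\sigma/g)^{1/\nu}\,dt.$$

*The limit is unchanged if the process is restricted to a grid $\{1/d,2/d,\dots,1\}$ with $d\varepsilon^{1/\nu}\to\infty$. Moreover, $\kappa_{1/2}=\pi^2/6$.*

## 4. The limit of Pareto depth

Assumption A is in force from now on. For continuous $g\ge0$, define

$$N(g)=\Big(\kappa_\nu\int_0^1(\sigma/g)^{1/\nu}\,dt\Big)^{-\nu}.$$

This functional is non-decreasing and homogeneous of degree one. It is superadditive by the reverse Minkowski inequality. It is upper semicontinuous, and continuous at every $g>0$.

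**Definition 4.1.** An *increasing polygon* is a continuous piecewise affine map $r\mapsto\gamma_r$ from $[0,1]$ to $\mathcal H$ with $\gamma_r'\ge0$. Its length is

$$J(\gamma)=\int_0^1\big(1-I(\gamma_r)\big)_+^\nu\,N(\gamma_r')\,dr.$$

For continuous $h>0$, let $U(h)=\sup\{J(\gamma):\gamma_0\ge0,\ \gamma_1\le h\}$. Finally, put

$$M=\sup\{N(h):h\ge0,\ |h|_{\mathcal H}\le1\},\qquad\Lambda=\sqrt{\frac\pi2}\,\frac{\Gamma(\nu+1)}{\Gamma(\nu+3/2)}\,M.$$

**Theorem 4.1.** *Under Assumption A, $0<\Lambda<\infty$ and, in probability,*

$$\frac{L_n}{(\log n)^{\nu+1/2}}\to\Lambda,\qquad\frac{C_n}{(\log n)^{\nu+1/2}}\to2\Lambda.$$

**Theorem 4.2.** *Under Assumption A, let $h$ be continuous and without zeros. Then, in probability:*

*(i) at the fixed curve $m+h$,*
$$\frac{\operatorname{Rank}_n(m+h)}{(\log n)^\nu}\to N(|h|),\qquad\sqrt{\log n}\,\{1-PD_n(m+h)\}\to\frac{N(|h|)}\Lambda;$$

*(ii) on the scale of the extremes of the sample,*
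$$PD_n\big(m+\sqrt{\log n}\,h\big)\to1-\frac{U(|h|)}\Lambda.$$

*If instead $h$ takes both signs, the ranks of these curves are bounded by a constant with probability tending to one. All statements remain true with $m$ in place of $\hat m$, and both limits for $PD_n$ also hold for $E[PD_n]$.*

The expectation $E[PD_n]$ is the population depth of order $n$ in [3], so the theorem also gives the limit of that depth as its order grows.

By part (i), the depth of a fixed curve tends to one, but a non-trivial ordering of the curves that avoid the median survives. The smoothness of the population sets the order $-1/\nu$ of the power mean: the rougher the population, the more weight goes to the times at which a curve is nearest the median.

A curve that crosses the median is almost maximally deep. This is the functional form of the defect that motivates the $\lambda$-Pareto depth of [3], and a similar remedy is available. Assumption A passes to subintervals, by Lemma A.4 below. One can therefore minimize the depth over finitely many time windows and apply Theorem 4.2 on each.

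## 5. Properties

The first property answers the characterization question for the limit depth.

**Theorem 5.1.** *Under Assumption A, for every continuous $h>0$, as $\varepsilon\to0$,*

$$\frac{U(\varepsilon h)}\varepsilon\to N(h),\qquad\frac1{\varepsilon^2}\Big\{1-\frac{U(\varepsilon h)}{\varepsilon N(h)}\Big\}\to\frac\nu3I(h)\in[0,\infty].$$

*Consequently, two processes that satisfy Assumption A and have the same mean and the same limit depth $1-U/\Lambda$ have the same law.*

The second property says how many measurement points make a vector behave like a curve. It concerns ordinary non-dominated sorting, without distances to the median. Let $C_n^{(d)}$ be the number of Pareto layers of the vectors $(X_i(k/d))_{k=1}^d$ in the coordinatewise order.

**Theorem 5.2.** *Under Assumption A, $C_n^{(d_n)}/(\log n)^{\nu+1/2}$ tends in probability to $2\Lambda$ if $d_n/\log n\to\infty$, and to infinity if $d_n/\log n\to0$.*

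Thus the threshold has the same order, $\log n$, as for independent coordinates. For curves, however, the number of layers stabilizes beyond the threshold and still diverges with $n$.

## 6. Examples

Call $X$ a *regular Gauss–Markov process* if $X(t)-m(t)=u(t)B(\tau(t))$. Here $B$ is Brownian motion, $u>0$ is Hölder continuous, $\tau(0)>0$, and $\tau'$ is continuous and positive. Then (A1) holds with $\nu=1/2$ and $\sigma=u\sqrt{\tau'}$.

**Theorem 6.1.** *For a regular Gauss–Markov process with $\rho=\operatorname{Corr}(X(0),X(1))$,*

$$\Lambda=\frac{\sqrt3}{2\operatorname{arccosh}(1/\rho)}.$$

*Hence $C_n/\log n\to\sqrt3/\operatorname{arccosh}(1/\rho)$ in probability. For every continuous $x$ that does not meet $m$, in probability,*

$$\sqrt{\log n}\,\{1-PD_n(x)\}\to\frac{2\sqrt2}\pi\operatorname{arccosh}(1/\rho)\Big(\int_0^1\frac{\sigma^2}{(x-m)^2}\,dt\Big)^{-1/2}.$$

**Example 6.1 (Brownian motion).** On the time interval $[1,2]$ one has $\rho=1/\sqrt2$, which gives the constant in the Introduction.

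**Example 6.2 (A rough outlier).** The base model in Example 6.3 of [3] has covariance $2^{-1-5|t-s|}$, so $\rho=1/32$ and $\sigma^2=5\log2$. Take a curve that avoids the median and add a fixed oscillation of small amplitude. Since $N$ is continuous in the supremum norm, the limiting rank barely changes, however rapid the oscillation. Using all the values of a curve is therefore no substitute for the roughness statistics recommended in [3].

## 7. Final comments

For Gaussian curves of finite smoothness, Pareto peeling has a deterministic limit without any reduction of dimension. The normalizations are logarithmic, so the results describe the structure of the depth and are not offered as approximations for small samples.

Open questions include (i) the value of $\kappa_\nu$ for $\nu\ne1/2$, (ii) the critical regime $d_n\asymp\log n$, (iii) an analogue of Theorem 5.2 for distances to the median, with or without deleted coordinates, and (iv) non-Gaussian curves and nonlinear SOI.

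## Appendix. Proofs

Take $m=0$ and let $\mu$ be the law of $X$. The following standard facts are used freely [21]: log-concavity of Gaussian measures, the Anderson and Šidák inequalities, the Cameron–Martin formula, Fernique's theorem, compactness of the level sets of $I$, and the large deviation upper bound with rate $I$.

### A.1. Symmetrization

Call a closed convex set $E\subset C(V)^K$ *balanced* if it is invariant under $(y_j)\mapsto(y_{j+1})$ and $(y_j)\mapsto(-y_{-j})$, with indices modulo $K$. Two examples are $\{\max_j\|y_j\|\le\delta\}$ and

$$E_K(g)=\{y:y_{j+1}-y_j\ge-g\text{ for all }j\bmod K\}.$$

A bold letter denotes $K$ independent copies of a process. Put $c_K(g)=P(\mathbf X\in E_K(g))$.

**Lemma A.1.** *Let $E,F$ be balanced.*

*(a) $P(\mathbf X+z\in E)\le P(\mathbf X\in E)$ for every $z\in C(V)^K$.*

*(b) If $(Y,Z)$ is jointly centred Gaussian and $\alpha,\beta>0$ satisfy $\alpha^2+\beta^2=1$, then*
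$$P(\mathbf Y\in E,\mathbf Z\in F)\ge P(\mathbf Y\in\alpha E)\,P(\mathbf Z\in\beta F).$$

*Proof.* (a) The left side is log-concave in $z$ and invariant under the finite group generated by the two maps. The average of the orbit of $z$ is zero.

(b) This is Li's argument [14]. Let $(Y',Z')$ be an independent copy of $(Y,Z)$. The processes $Y+(\beta/\alpha)Y'$ and $Z-(\alpha/\beta)Z'$ are uncorrelated, hence independent, and have the laws of $Y/\alpha$ and $Z/\beta$. Condition on the primed copies and apply (a) to $E\times F$, viewing $(Y,Z)$ as one process on two copies of $V$. ∎

**Lemma A.2.** *Let $g>0$ be continuous.*

*(a) If continuous functions $g_1,\dots,g_K$ have average $g$, then*
$$P(X_{j+1}-X_j\ge-g_j\text{ for all }j\bmod K)\le c_K(g).$$

*(b) $\Psi(g)=-\lim K^{-1}\log c_K(g)$.*

*(c) If $Y,Z$ are independent centred Gaussian processes, then $\Psi_Y\le\Psi_{Y+Z}$.*

*(d) For every $\theta>1$ there is $c>0$ such that, for all jointly centred Gaussian $Y,Z$ and all $g$,*
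$$\Psi_{Y+Z}(\theta g)\le\Psi_Y(g)+\varphi_Z(c\min g).$$

*Proof.* (a) Apply Lemma A.1(a) with $z_{j+1}-z_j=g_j-g$. These increments sum to zero around the cycle.

(b) Let $p_K(g)$ be the probability in Definition 3.1, so that $c_K\le p_K$. For $0<\eta<\min g$, apply (a) with $g_j=g-\eta$ for $j<K$ and $g_K=g-\eta+K\eta$. This gives
$$p_K(g-\eta)\le c_K(g)+P(\|X_1-X_K\|>K\eta).$$
The last term is $O(e^{-cK^2})$, so $\limsup-K^{-1}\log c_K(g)\le\Psi(g-\eta)$. The finite convex function $\eta\mapsto\Psi(g-\eta)$ is continuous at zero.

(c) Condition on $\mathbf Z$, and use (b) and Lemma A.1(a).

(d) Choose $\alpha\in(1/\theta,1)$. If $\mathbf Y\in E_K(g/\alpha)$ and $\max_j\|Z_j\|\le\frac12(\theta-1/\alpha)\min g$, then $\mathbf Y+\mathbf Z\in E_K(\theta g)$. Use (b) and Lemma A.1(b). ∎

### A.2. Proof of Theorem 3.1

**Part (i).** Call $y_1,\dots,y_K$ an *$\eta$-chain* if $y_{j+1}\ge y_j-\eta$ for $j<K$. We prove, for $\eta\ge0$,

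$$P\big((X_1,\dots,X_K)\text{ is an }\eta\text{-chain in }[a,b]\big)\le e^{-K\{\Psi(g+\eta)+I[a,b]\}}.\tag{1}$$

Part (i) follows from $\eta=0$ and a union bound over at most $n^K$ tuples.

Let $q$ be the left side of (1). Place $k$ independent $K$-tuples around a cycle. If each is an $\eta$-chain in $[a,b]$, every increment inside a tuple is at least $-\eta$, and every increment between tuples is at least $-(b-a)$. Lemma A.2(a) gives $q^k\le c_{kK}(g+\eta)$. Letting $k\to\infty$ yields $q\le e^{-K\Psi(g+\eta)}$, and the same bound holds for every translate of $[a,b]$.

Now let $r>0$ satisfy $r^2/2<I[a,b]$. Separating $[a,b]$ from the compact convex set $\{I\le r^2/2\}$ gives a continuous linear functional $\xi$ with $\inf_{[a,b]}\xi>r\sqrt{\operatorname{Var}\xi(X)}$. If the variance is zero, then $q=0$. Otherwise normalize it to one, so that $\xi$ is represented by a unit vector $e\in\mathcal H$. By the Cameron–Martin formula,

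$$q=E\Big[\mathbf 1\{(X_j+re)_j\text{ is an }\eta\text{-chain in }[a,b]\}\prod_je^{-r\xi(X_j)-r^2/2}\Big].$$

On the indicated event every $\xi(X_j)$ is positive. Hence $q\le e^{-Kr^2/2-K\Psi(g+\eta)}$, which proves (1). ∎

Part (ii) needs a concentration inequality for log-densities.

**Lemma A.3.** *Let a Gaussian vector in a product of separable Banach spaces have independent components, and condition it on a closed convex set of positive probability. Let $Q$ be the resulting law of some of the components, $p$ its density with respect to their unconditioned law, and $D=E_Q\log p$. Then*
$$E_Qe^{t(\log p-D)}\le e^{t^2D},\qquad t>-1.$$

*Proof.* Theorem 1 of [19] states that $\lambda\mapsto\lambda^{-1}\log Ee^{\lambda F(\zeta)}$ is convex on $\mathbb R$ when $\zeta$ is a standard Gaussian vector in $\mathbb R^k$ and $F$ is convex with all exponential moments finite. If $p$ is a bounded log-concave density with respect to the law of $\zeta$, then $-\log p$ is almost everywhere an increasing limit of Lipschitz convex functions bounded below. Therefore $G(s)=s^{-1}\log Ep^s$ is concave for $s>0$, the expectation being Gaussian.

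In the present setting, expand the retained components in a series with independent standard normal coefficients. The conditional expectation of $p$ given the first $k$ coefficients is proportional to the Gaussian measure of a section of a convex set, so it is log-concave. These conditional expectations converge boundedly to $p$. Thus $G$ is again concave.

Since $G(1)=0$ and $G'(1)=D$, we get $Ep^{1+t}\le e^{t(1+t)D}$, which is the claim. ∎

**Part (ii).** We may assume $K\le n$. We construct an ideal chain and then find it in the sample.

*The law of two neighbours.* For large $k$, condition $k$ independent copies of $X$ on the balanced set $E=E_k(g)\cap\{\max_j\|y_j\|\le\delta\}$. Let $p_j$ be the density of the first $j$ coordinates with respect to $\mu^{\otimes j}$. Let $D_j$ be the corresponding relative entropy, with $D_0=0$. By Lemma A.1(b),
$$D_k=-\log\mu^{\otimes k}(E)\le-\log c_k(\alpha g)+k\varphi_X(\beta\delta).$$

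The increment $D_j-D_{j-1}$ is the expected relative entropy, with respect to $\mu$, of a coordinate given its $j-1$ predecessors. By cyclic invariance and convexity of relative entropy, these increments are non-negative and non-decreasing. Hence, for large $k$,
$$D_1\le D_2-D_1\le\frac{D_k}{k-1}\le\Psi(\alpha g)+\varphi_X(\beta\delta)+1.$$
In particular, $D_1\le\ell$ and $D_2\le2\ell$. Both marginals of $p_2$ equal $p_1$, which is even and log-concave.

*The ideal chain.* Let $Y_0,\dots,Y_K$ be the stationary Markov chain whose consecutive pairs have density $p_2$. Put $a_j=a+jg$ and $S_j=Y_j+a_j$. Then $S_1\le\dots\le S_K$, and all these curves lie in $[a-\delta,b+\delta]$. Given the past, $S_j$ has a $\mu$-density $r_j$ with

$$\log r_j(S_j)=\log p_2(Y_{j-1},Y_j)-\log p_1(Y_{j-1})+\langle a_j,Y_j\rangle+I(a_j),$$

where $\langle a_j,\cdot\rangle$ is the measurable linear functional associated with $a_j\in\mathcal H$.

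By convexity, $I(a_j)\le\max\{I(a),I(b)\}\le\ell$. The Cameron–Martin formula and Anderson's inequality give
$$Ee^{t\langle a_j,Y_j\rangle}=e^{t^2I(a_j)}\int p_1(y+ta_j)\,d\mu(y)\le e^{t^2\ell}.$$
Together with Lemma A.3, this shows that each of the three random terms in $\log r_j(S_j)$, once centred, has moment generating function at most $e^{2t^2\ell}$ for $0<t<1$. Taking $t=\varepsilon/24$, each exceeds its mean by $\varepsilon\ell/6$ with probability at most $n^{-\varepsilon^2/288}$. The mean of $\log r_j(S_j)$ is $D_2-D_1+I(a_j)\le(1-\varepsilon)\ell$. So, with $T=n^{1-\varepsilon/2}$,

$$P(r_j(S_j)>T)\le3n^{-\varepsilon^2/288}.$$

*Finding it in the sample.* Take $K$ disjoint groups of $n'=\lfloor n/K\rfloor$ observations, and generate $S_j$ from group $j$ as follows. Given the past, let $Q_j$ be the law with density $r_j$, and $q=Q_j(r_j\le T)$.

With probability $1-q$, draw $S_j$ independently from $Q_j(\cdot\mid r_j>T)$. Otherwise scan the group, accepting an observation $x$ with probability $r_j(x)\mathbf 1\{r_j(x)\le T\}/T$. Let $S_j$ be the first accepted observation, or an independent draw from $Q_j(\cdot\mid r_j\le T)$ if none is accepted.

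Then $S_j$ has conditional law $Q_j$. It fails to be a member of the group with conditional probability at most
$$1-q+q(1-q/T)^{n'}\le1-q+T/n'.$$
The probability of any failure is therefore at most $3Kn^{-\varepsilon^2/288}+2K^2n^{-\varepsilon/2}\le5K^2n^{-\varepsilon^2/288}$. ∎

### A.3. Proof of Theorem 3.2

Lemma A.1(b) with $K=1$ shows that a finite sum of jointly Gaussian negligible processes is negligible. If $Z$ is negligible and jointly Gaussian with $Y$, then Lemma A.2(d), used in both directions, gives for every $\theta>1$

$$\Psi_Y(\theta\varepsilon g)-o(\varepsilon^{-1/\nu})\le\Psi_{Y+Z}(\varepsilon g)\le\Psi_Y(\varepsilon g/\theta)+o(\varepsilon^{-1/\nu}).\tag{2}$$

The error terms are uniform over restrictions to subsets of the index set.

**Lemma A.4.** *The following continuous processes on $[0,1]$ are negligible:*

*(a) a stationary process with compactly supported spectral density;*

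*(b) $Z(t)=\int_0^\infty(t+s)^{\nu-1/2}w(s)\,dW(s)$, where $|w(s)|\le Ce^{-s}$.*

*Proof.* Suppose that $\|Z\|\le\sum_{i\ge1}|\zeta_i|$ for jointly centred Gaussian variables $\zeta_i$ with standard deviations at most $Ce^{-c\sqrt i}$. Šidák's inequality gives
$$P(\|Z\|\le\varepsilon)\ge\prod_iP\big(|\zeta_i|\le\varepsilon/(2i^2)\big)\ge e^{-C\log^3(1/\varepsilon)}$$
for small $\varepsilon$. Indeed, each of the first $C\log^2(1/\varepsilon)$ factors is at least $c\varepsilon/i^2$, and the product of the others is bounded below. It suffices to find such $\zeta_i$.

In (a), take the Taylor coefficients at zero, whose standard deviations are $O(A^i/i!)$ for some $A$.

In (b), expand $Z$ on $[2^{-j-1},2^{-j}]$ about the midpoint $t_j$:
$$Z(t)-Z(t_j)=\sum_{k\ge1}\xi_{jk}\Big(\frac{t-t_j}{t_j}\Big)^k,$$
$$\xi_{jk}=\binom{\nu-1/2}k\int_0^\infty\Big(\frac{t_j}{t_j+s}\Big)^k(t_j+s)^{\nu-1/2}w(s)\,dW(s).$$
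The binomial coefficients are bounded, so $\operatorname{Var}\xi_{jk}\le Ct_j^{\min(\nu,1)}$. Since $|t-t_j|\le t_j/3$, we have $\|Z\|\le|Z(1)|+2\sum_{j,k}3^{-k}|\xi_{jk}|$. Enumerate the terms by increasing $j+k$. ∎

*Step 1: the self-similar case.* Let $R(t)=\int_0^t(t-s)^{\nu-1/2}dW(s)$ and $\psi(T)=\Psi_{R|[0,T]}(1)$. Given $W$ up to time $T$, the process $R(T+\cdot)$ is a copy of $R$ plus a known function. Lemmas A.1(a) and A.2(b) therefore give $\psi(T+T')\ge\psi(T)+\psi(T')$. Define
$$\kappa_\nu=\lim_{T\to\infty}\psi(T)/T=\sup_T\psi(T)/T.$$

Considering disjoint pairs of copies at time one shows that $\psi(1)>0$. The known estimate $\varphi_{R|[0,1]}(\varepsilon)=O(\varepsilon^{-1/\nu})$ [13,22] and self-similarity give $\kappa_\nu<\infty$. Self-similarity also gives

$$\Psi_{R|[0,L]}(\varepsilon)=\psi(L\varepsilon^{-1/\nu})\sim\kappa_\nu L\varepsilon^{-1/\nu}.\tag{3}$$

Restriction to a grid can only decrease the exponent. For the converse, suppose that the mesh is $o(\varepsilon^{1/\nu})$, and cut $[0,L]$ into blocks of length $T\varepsilon^{1/\nu}$. By the same conditioning, the exponent is at least a sum, over blocks, of terms $\Psi_{R|V'}(1)$. Here the grids $V'\subset[0,T]$ have mesh tending to zero.

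Let $R'$ be the linear interpolant of $R$ on $V'$, constant beyond the extreme nodes. Then $\Psi_{R'}(1)=\Psi_{R|V'}(1)$, and $\|R-R'\|\to0$ in probability, uniformly over the grids. Lemma A.2(d) gives $\Psi_{R'}(1)\ge\psi(T\theta^{-1/\nu})-o(1)$. Letting $\varepsilon\to0$, then $T\to\infty$ and $\theta\to1$, proves the equivalence in (3) on grids. Steps 2 and 3 apply to intervals and grids alike.

*Step 2: case (A1).* Dividing both $X$ and $g$ by $u$ leaves $\Psi$ unchanged, so take $u=1$. Cut $[0,1]$ into intervals $[t_i,t_{i+1}]$ and regard $X$ as a process on their disjoint union. On the $i$th interval put
$$Y(t)=\int_{t_i}^t(t-s)^{\nu-1/2}v(s)\,dW(s).$$
By Lemma A.4(b), $X-Y$ is negligible. The pieces of $Y$ are independent, so their exponents add.

Let $v_i^\pm$ and $g_i^\pm$ be the maxima and minima of $v$ and $g$ on the $i$th interval. In law, the $i$th piece is $v_i^-R$ plus an independent process, and $v_i^+R$ is that piece plus an independent process. By Lemma A.2(c), (2) and (3), all limit points of $\varepsilon^{1/\nu}\Psi_X(\varepsilon g)$ lie between the two sums
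$$\kappa_\nu\sum_i(t_{i+1}-t_i)\,(v_i^\mp/g_i^\pm)^{1/\nu}.$$
Refine the partition.

*Step 3: case (A2).* The Matérn process $Y(t)=\sigma\int_{-\infty}^t(t-s)^{\nu-1/2}e^{-(t-s)}dW(s)$ satisfies (A1), with local scale $\sigma$, by Lemma A.4(b). Its spectral density is
$$f_Y(\omega)=\frac{\sigma^2\Gamma(\nu+1/2)^2}{2\pi}(1+\omega^2)^{-\nu-1/2}\sim f(\omega).$$
For each $\theta>1$ there is a compactly supported spectral density $f_0$ with $f\le\theta f_Y+f_0$ and $f_Y\le\theta f+f_0$. Adding spectral densities corresponds to adding independent processes. Apply Lemma A.2(c), Lemma A.4(a) and (2), and let $\theta\to1$.

The same comparisons, with Lemma A.1 used for $K=1$, show that under Assumption A

$$\varphi_X(\varepsilon)\le C\varepsilon^{-1/\nu},\qquad0<\varepsilon\le1.\tag{4}$$

*Step 4: the Brownian constant.* For $\nu=1/2$, the process $R$ is Brownian motion. On $[0,T]$, $c_K(1)$ is the probability that a Brownian motion started from $(1,\dots,K)$ stays in $\{x_1<\dots<x_K<x_1+K\}$. Projecting onto $\sum x_j=0$ turns this region into a simplex of volume $K^K/(K!\sqrt K)\le e^K$.

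The function $F(x)=\prod_{i<j}\sin\{\pi(x_j-x_i)/K\}$ is positive in the simplex and vanishes on its boundary. It is a constant multiple of $\det(e^{2\pi\mathrm ikx_j/K})$, where $k$ runs from $-(K-1)/2$ to $(K-1)/2$ in unit steps. Hence it is the principal Dirichlet eigenfunction of $-\frac12\Delta$, with eigenvalue
$$\lambda_K=\frac{2\pi^2}{K^2}\sum_kk^2=\frac{\pi^2(K^2-1)}{6K}.$$

As $F$ is log-concave and invariant under cyclic permutation of the $K$ gaps, it is maximal at the starting point. The eigenfunction identity then gives $c_K(1)\ge e^{-\lambda_KT}$. Conversely, the killed transition density at time one has $L^2$ norm at most one. The spectral theorem and the Cauchy–Schwarz inequality give $c_K(1)\le e^{K/2-\lambda_K(T-1)}$ for $T\ge1$. Therefore
$$\frac{\pi^2}6(T-1)-\frac12\le\psi(T)\le\frac{\pi^2}6T,$$
and $\kappa_{1/2}=\pi^2/6$. ∎

### A.4. Proof of Theorems 4.1 and 4.2

An event holds *with high probability* (w.h.p.) if its complement has probability $O(n^{-c})$ for some $c>0$. All approximations below hold w.h.p. Since $0\le PD_n\le1$, the assertions about expectations will follow.

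Under Assumption A, $\mathcal H$ is dense in $C[0,1]$. To see this, let a signed measure $\xi$ satisfy $\operatorname{Var}\int X\,d\xi=0$. In case (A1), injectivity of fractional integration forces $\xi$ to be concentrated at zero, and $\operatorname{Var}Z(0)>0$ gives $\xi=0$. In case (A2), the Fourier transform of $\xi$ is entire and vanishes at large real frequencies, so again $\xi=0$. It follows that $\mathcal H$ contains strictly positive functions, so $M>0$, and that $\min_t\operatorname{Var}X(t)>0$. Also $M<\infty$, because $N(h)\le N(1)\|h\|$.

*Step 1: removing the median and the absolute values.* By Kolmogorov's criterion, $X$ is Hölder continuous of some order $\theta>0$. By Fernique's theorem, all $n$ Hölder constants are at most $n$ w.h.p., and then so is that of $\hat m$. Hoeffding's inequality on a grid of mesh $n^{-2/\theta}$ gives, w.h.p.,
$$\|\hat m\|\le\eta:=n^{-1/3}.$$
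Only this bound and the continuity of $\hat m$ are used below, so the argument also covers the true median.

Fix an integer $K_0>1/\theta$. Almost surely, no $K_0+1$ observations pass through a common point. Indeed, if given curves with Hölder constants at most $A$ do so, then at some point of the grid of mesh $1/k$ they are within $2Ak^{-\theta}$ of each other. This has probability $O(k^{1-K_0\theta})$, which tends to zero.

In a $\prec$-chain, the members that meet $\hat m$ form an initial segment and pass through a common point. There are thus at most $K_0$ of them. Likewise, a curve that crosses $\hat m$ has rank at most $K_0$, which proves the assertion for $h$ taking both signs. Every other member of a chain stays on one side of $\hat m$. This gives two implications:

- A non-crossing subfamily in $[\eta,|x|-3\eta]$ is a $\prec$-chain below $x$.
- A $\prec$-chain below $x$ becomes a $2\eta$-chain in $[-\eta,|x|+2\eta]$ after deleting at most $K_0$ members and changing some signs.

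Both hold for $L_n$ as well, with $|x|=\infty$.

Call a $2\eta$-chain made of curves $\pm X_i$ with distinct indices a *signed chain*. By (1) and the symmetry of $\mu$,

$$P\big([a,b]\text{ contains a signed chain of size }K\big)\le(2n)^Ke^{-K\{\Psi((b-a)/K+2\eta)+I[a,b]\}}.\tag{5}$$

By Theorem 3.2, for fixed $g>0$ and $\varepsilon_n\sim1/(A\ell^\nu)$,

$$\Psi(\varepsilon_ng)\sim\Psi(\varepsilon_ng+2\eta)\sim\ell\,\{A/N(g)\}^{1/\nu}.\tag{6}$$

*Step 2: a fixed curve.* Let $\delta>0$ be small. If $A>N(|h|+2\delta)$, then (5) and (6) show that w.h.p. $[-\delta,|h|+\delta]$ contains no signed chain of size $\lceil A\ell^\nu\rceil$.

Conversely, choose $a,b\in\mathcal H$ within distance $\delta$ of $3\delta$ and $|h|-3\delta$, respectively. If $A<N(b-a)$, then Theorem 3.1(ii), with $\alpha$ close to one, and (6) give w.h.p. a non-crossing subfamily of size $\lceil A\ell^\nu\rceil$ in $[\delta,|h|-\delta]$. Letting $\delta\to0$ proves $\operatorname{Rank}_n(h)/\ell^\nu\to N(|h|)$.

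*Step 3: the lower bound on the scale $\sqrt\ell$.* We treat $\operatorname{Rank}_n(\sqrt\ell h)$, $L_n$ and $C_n$ together. In these three cases, call an increasing polygon *admissible* if $0\le\gamma\le|h|$, if $\gamma\ge0$, and always, respectively. Let $J^*$ be the supremum of $J$ over admissible polygons. We show that each quantity, divided by $\ell^{\nu+1/2}$, converges to its $J^*$.

For $a<b$ in $\mathcal H$, Theorem 3.1(ii) and (6) give w.h.p. a non-crossing subfamily of size $\lceil A\ell^{\nu+1/2}\rceil$ in $[\sqrt\ell a-1,\sqrt\ell b+1]$ whenever

$$0<A<\big(1-\max\{I(a),I(b)\}\big)_+^\nu N(b-a).\tag{7}$$

Let $\gamma$ be admissible. Choose $e\in\mathcal H$ with $e>0$, and with $e\le|h|$ in the first case. Replace $\gamma_r$ by $(1-\delta)\gamma_r+\delta(1+r)e/3$. At an arbitrarily small loss of length, this makes $\gamma'>0$ and makes the constraints strict.

Choose finitely many disjoint short closed parameter intervals, each inside an affine piece, that cover nearly all of $[0,1]$. Apply (7) to the values of $\gamma$ at their endpoints. For large $n$ the resulting order intervals lie strictly one above another, so the subfamilies concatenate. The sum of the right sides of (7) approximates $J(\gamma)$ as a Riemann sum. With Step 1, this proves the lower bound.

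*Step 4: the upper bound.* For continuous $a\le b$ put
$$w(a,b)=(1-I[a,b])_+^\nu N(b-a).$$
Fix $A>J^*$. Choose integers $k>r\ge2$ with
$$(1-r/k)(1-1/r)^{1+\nu}A>J^*.$$

*Claim.* There are no continuous $y_0\le\dots\le y_k$ that obey the admissibility constraints and satisfy $w(y_{i-1},y_i)\ge A/k$ for all $i$.

Suppose otherwise. Let $z_i$ minimize $I$ on $[y_{i-1},y_i]$, and put $e_i=1-I(z_i)>0$. The polygon with vertices
$$\bar z_i=\frac1r(z_i+\dots+z_{i+r-1}),\qquad1\le i\le k-r+1,$$
is admissible. On the segment from $\bar z_i$ to $\bar z_{i+1}$, convexity gives $1-I\ge r^{-1}\sum_{j=i+1}^{i+r-1}e_j$. Since $z_{i+r}-z_i\ge y_{i+r-1}-y_i$, superadditivity gives
$$N(\bar z_{i+1}-\bar z_i)\ge\frac1r\sum_{j=i+1}^{i+r-1}N(y_j-y_{j-1})\ge\frac A{kr}\sum_{j=i+1}^{i+r-1}e_j^{-\nu}.$$
By Jensen's inequality, each of the $k-r$ segments has length at least $(1-1/r)^{1+\nu}A/k$. The total exceeds $J^*$, which proves the claim.

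The set $\mathcal K=\{I\le1\}$ is compact, $I$ is lower semicontinuous and $N$ is upper semicontinuous. Passing to convergent subsequences of the $y_i$ and of the minimizers therefore extends the claim as follows. For some $\delta>0$, there are no $y_0,\dots,y_k\in\mathcal K$ that obey the constraints up to $2\delta$ and satisfy

$$y_i-y_{i-1}\ge-3\delta,\qquad w(y_{i-1}-2\delta,y_i+2\delta)\ge A/k-\delta\qquad(1\le i\le k).\tag{8}$$

Fix this $\delta$ and a finite $\delta/2$-net in $\mathcal K$. On the closed set of curves at distance at least $\delta/2$ from $\mathcal K$, the infimum of $I$ exceeds one. By the large deviation bound, w.h.p. every $\pm X_i/\sqrt\ell$ is within $\delta$ of the net.

Consider the finitely many pairs $a=y-2\delta$, $b=y'+2\delta$ with $y,y'$ in the net and $y'-y\ge-3\delta$. By (5) and (6), w.h.p. none of the intervals $[\sqrt\ell a,\sqrt\ell b]$ contains a signed chain with $(w(a,b)+\delta/2)\ell^{\nu+1/2}$ or more members.

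Suppose that, on these events, the quantity under study is at least $A\ell^{\nu+1/2}$. Step 1 gives a signed chain with members numbered $0,\dots,kK$, where $K\sim A\ell^{\nu+1/2}/k$. Choose a net point $y_i$ within $\delta$ of $\ell^{-1/2}$ times member $iK$. Since $kK\eta\to0$, for large $n$ the $y_i$ obey the constraints up to $2\delta$ and satisfy $y_i-y_{i-1}\ge-3\delta$. Moreover, members $(i-1)K,\dots,iK$ lie in $\sqrt\ell\,[y_{i-1}-2\delta,y_i+2\delta]$. This forces (8), a contradiction.

*Step 5: the total length.* On the positive cone of $\mathcal H$, the superlinear functional $N$ is bounded by the sublinear functional $M|\cdot|_{\mathcal H}$. By the Hahn–Banach sandwich theorem, there is $e\in\mathcal H$ with $|e|_{\mathcal H}\le1$ and $N(g)\le M\langle e,g\rangle$ on that cone.

For an increasing polygon, $y_r=\langle e,\gamma_r\rangle$ is non-decreasing and $I(\gamma_r)\ge y_r^2/2$. Hence
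$$J(\gamma)\le M\int_{y_0}^{y_1}(1-y^2/2)_+^\nu\,dy.$$
Now $M\int_0^{\sqrt2}(1-y^2/2)^\nu dy=\Lambda$. So $J(\gamma)\le2\Lambda$ always, and $J(\gamma)\le\Lambda$ if $\gamma_0\ge0$, since then $y_0\ge0$.

Let $g\ge0$ be a unit vector with $N(g)$ close to $M$. The segments from $0$ to $\sqrt2g$ and from $-\sqrt2g$ to $\sqrt2g$ show that both bounds are sharp. Thus $J^*=\Lambda$ for $L_n$ and $J^*=2\Lambda$ for $C_n$. This proves Theorem 4.1. Dividing the ranks by $L_n$ proves Theorem 4.2. ∎

### A.5. Proof of Theorem 5.1

Superadditivity gives $U(\varepsilon h)\le\varepsilon N(h)$. For $g\in\mathcal H$ with $0<g\le h$, the segment from $0$ to $\varepsilon g$ has length
$$\varepsilon N(g)\{1-\nu I(g)\varepsilon^2/3+O(\varepsilon^4)\}.$$
Taking $g$ uniformly close to $h$ proves the first limit. Taking $g=h$, when $h\in\mathcal H$, bounds the upper limit of the second expression by $\nu I(h)/3$.

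Conversely, suppose that the second expression tends to $c<\infty$ along a sequence. Choose increasing polygons $\gamma^\varepsilon$ in $[0,h]$ with $J(\varepsilon\gamma^\varepsilon)\ge U(\varepsilon h)-o(\varepsilon^3)$. Let $A_\varepsilon=\int N((\gamma^\varepsilon)')\le N(h)$. For $0<r<1$, let $y_\varepsilon(r)$ be the first point of $\gamma^\varepsilon$ at which this integral reaches $rA_\varepsilon$. Then
$$A_\varepsilon\int_0^1\big(1-\varepsilon^2I(y_\varepsilon(r))\big)_+^\nu\,dr\ge N(h)\{1-(c+o(1))\varepsilon^2\}.$$
Thus $A_\varepsilon\to N(h)$, and Fatou's lemma gives $c\ge\nu\int_0^1\liminf I(y_\varepsilon(r))\,dr$.

Fix $r$ for which this lower limit is finite. Along a subsequence attaining it, $y_\varepsilon(r)$ converges uniformly to some $y\in[0,h]$. Superadditivity and upper semicontinuity give $N(y)\ge rN(h)$ and $N(h-y)\ge(1-r)N(h)$. Now $h$ is a convex combination of $y/r$ and $(h-y)/(1-r)$, and $N^{-1/\nu}$ is strictly convex where finite. This forces $y=rh$. Hence $\liminf I(y_\varepsilon(r))\ge r^2I(h)$, and $c\ge\nu I(h)/3$.

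For the last assertion, the function $U/\Lambda$ determines $N(h)/N(1)$ by the first limit. This is the power mean of order $-1/\nu$ for the probability density $\varpi\propto\sigma^{1/\nu}$, and
$$\frac{N(1+\varepsilon g)}{N(1)}=1+\varepsilon\int g\varpi-\frac{\varepsilon^2}2\Big(1+\frac1\nu\Big)\operatorname{Var}_\varpi(g)+o(\varepsilon^2).$$
So $\varpi$ and $\nu$ are determined. The second limit involves only the ratio of $U/\Lambda$ to $N/\Lambda$, so it determines $I(h)$ for all $h>0$.

Finally, fix $e>0$ with $I(e)<\infty$. For any continuous $g$ and large $c$, the functions $ce\pm g$ are positive, and $2I(g)=I(ce+g)+I(ce-g)-2I(ce)$. This determines the Cameron–Martin space with its norm, and hence the covariance. ∎

### A.6. Proof of Theorem 5.2

Suppose first that $d_n/\ell\to\infty$. Since $C_n^{(d_n)}\ge C_n$, only the upper bound is needed. Repeat Step 4 of Section A.4, applying (5) to the process restricted to the grid. Three points need checking.

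First, (6) remains true by the grid assertion of Theorem 3.2. Second, for the restricted process, $I[a,b]$ is the infimum of $I(x)$ over the curves with $a\le x\le b$ on the grid. By compactness of the level sets of $I$, its lower limit is at least the unrestricted $I[a,b]$. Third, the chain gives $y_i-y_{i-1}\ge-2\delta$ on the grid only. As the net is finite, this implies $y_i-y_{i-1}\ge-3\delta$ everywhere for large $n$. The rest of the argument is unchanged.

Now suppose that $d=d_n=o(\ell)$, and let $\varphi_d$ be the small-ball function on the grid. Shrinking a centred cube in $\mathbb R^d$ by a factor $t\le1$ multiplies its Gaussian measure by at least $t^d$. By (4), for any fixed $c>0$ and large $n$,
$$\varphi_d(c\ell^{-\nu})\le\varphi_X(d^{-\nu})+d\log\{(\ell/d)^\nu/c\}=o(\ell).$$

Choose $e>0$ with $I(e)\le1/2$. Apply Theorem 3.1(ii) on the grid with $a=0$, $b=\sqrt\ell e$, $\delta=1$, $\alpha=\beta$ and $K=\lceil A\ell^{\nu+1/2}\rceil$. The last display gives $\Psi(\alpha g)=o(\ell)$, so the hypothesis holds with $\varepsilon=1/4$ for large $n$. Thus $C_n^{(d)}\ge K$ w.h.p., for every $A$. ∎

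### A.7. Proof of Theorem 6.1

Put $s_0=\tau(0)$ and $s_1=\tau(1)$, so that $\rho^2=s_0/s_1$. For $h(t)=u(t)f(\tau(t))\ge0$,
$$|h|_{\mathcal H}^2=|f|^2:=\frac{f(s_0)^2}{s_0}+\int_{s_0}^{s_1}f'^2,\qquad N(h)=\frac{\sqrt6}\pi\Big(\int_{s_0}^{s_1}f^{-2}\Big)^{-1/2}.$$

Let $A=s_1(s_1-s_0)$ and $f_*(s)=\{A-(s_1-s)^2\}^{1/2}$. Then
$$f_*''=-Af_*^{-3},\qquad f_*'(s_1)=0,\qquad f_*'(s_0)=f_*(s_0)/s_0.$$
Integration by parts gives $\langle f_*,f\rangle=A\int ff_*^{-3}$. In particular, $|f_*|^2=AS$, where
$$S=\int f_*^{-2}=A^{-1/2}\operatorname{artanh}\sqrt{1-\rho^2}=A^{-1/2}\operatorname{arccosh}(1/\rho).$$

Hölder's inequality gives $S\le(\int ff_*^{-3})^{2/3}(\int f^{-2})^{1/3}$. With the Cauchy–Schwarz inequality,
$$\Big(\int f^{-2}\Big)^{-1/2}\le\frac{\langle f_*,f\rangle}{AS^{3/2}}\le\frac{|f|}{S\sqrt A},$$
and equality holds for $f=f_*$. Hence $M=\sqrt6/\{\pi\operatorname{arccosh}(1/\rho)\}$.

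For $\nu=1/2$ one has $\Lambda=\pi M/(2\sqrt2)$, which is the stated value. The remaining assertions follow from Theorems 4.1 and 4.2. ∎
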